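# Private Query Release with Relative Error: the Pure Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Answering many counting queries on a sensitive dataset is a central task in differential privacy. For large query families it requires an additive error polynomial in the number of records $n$, which can overwhelm small counts. Ghazi et al. (COLT 2025) showed that under *approximate* privacy, allowing a $(1\pm\zeta)$ multiplicative error makes the additive error polylogarithmic. Under *pure* privacy their bound grows like $\sqrt n$, and they left the gap open. In this paper we close it. For $k$ queries over a domain of size $N$, we give an $\varepsilon$-differentially private mechanism with additive error $O(\log N\log k/(\zeta\varepsilon))$. This bound does not depend on $n$, holds for all $\zeta$ at once, and is optimal up to a constant factor in the standard high-dimensional regime. We also treat adaptively chosen queries, for which we give a mechanism that runs in time $\mathrm{poly}(n,N,k)$ and attains the same bound up to factors polylogarithmic in $n$. With other parameters, this mechanism improves the purely additive error of online query answering under pure privacy from $\tilde O(n^{2/3})$ to the optimal $\tilde O(\sqrt n)$.

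## 1 INTRODUCTION

Releasing statistics of sub-populations is one of the main uses of differential privacy [7]. A curator holds $n$ records from a domain of size $N$ and must answer $k$ queries, each asking how many records have a given property. Blum, Ligett and Roth [2] showed that the error can be polylogarithmic in both $k$ and $N$. The private multiplicative weights method [13, 12] achieves this in time polynomial in $n$, $N$ and $k$, even when queries arrive online. Up to logarithmic factors, its error is $n^{1/2}$ under approximate $(\varepsilon,\delta)$-privacy and $n^{2/3}$ under pure $\varepsilon$-privacy. Polynomial dependence on $n$ is unavoidable [3], so an additive guarantee says nothing about a sub-population of, say, $n^{1/3}$ people.

This has motivated guarantees in which the error on a query scales with its true answer. For particular streaming problems, see for instance [1, 15]. The general problem was studied by Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi and Sachdeva [10]. Under approximate privacy, their PREM mechanism answers every query up to a factor $1\pm\zeta$ and a polylogarithmic additive term. Under pure privacy, its additive term is $\tilde O(\sqrt{n\log N\log k/(\varepsilon\zeta^2)})$, which does not match their lower bound. They suggest that closing this gap may first require closing the gap between $n^{1/2}$ and $n^{2/3}$ for additive error, a problem posed by Nikolov and Ullman [18].

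A recent preprint of Fitzsimons [9] obtains the additive $n^{1/2}$ rate for a fixed query family by an information-theoretic construction. That bound is still polynomial in $n$ on small counts. In this work we show, to our knowledge for the first time, that pure privacy permits relative error with a polylogarithmic additive term. We construct a synthetic dataset that answers each query with true value $a$ to within

$$O\big(\sqrt{\Lambda a}+\Lambda\big),\qquad \Lambda\approx \frac{\log N\log k}{\varepsilon}.$$

For every $\zeta\in(0,1]$ this is at most $\zeta a+O(\Lambda/\zeta)$, which matches the packing lower bound. We then give an efficient online mechanism that loses only logarithmic factors. Table 1 compares the bounds.

**Table 1.** Additive error for $k$ queries, with constant failure probability. "Efficient" means time $\mathrm{poly}(n,N,k)$. Lower-order logarithms are omitted in the rows of [10].

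| REFERENCE | PRIVACY | FACTOR | ONLINE? | EFFICIENT? | ADDITIVE ERROR |
|---|---|---|---|---|---|
| [13, 12] | pure | $1$ | ✓ | ✓ | $n^{2/3}(\log N\log k/\varepsilon)^{1/3}$ |
| [9] | pure | $1$ | x | x | $(n\log N\log k/\varepsilon)^{1/2}$ |
| [10] | approximate | $1\pm\zeta$ | x | ✓ | $(\log n\log\frac1\delta)^{3/2}\sqrt{\log N}\log k/(\zeta\varepsilon)$ |
| [10] | pure | $1\pm\zeta$ | x | ✓ | $(n\log N\log k/\varepsilon)^{1/2}/\zeta+1/\varepsilon$ |
| This work (Thm. 1) | pure | $1\pm\zeta$ | x | x | $\log N\log k/(\zeta\varepsilon)$ |
| This work (Thm. 2a) | pure | $1\pm\zeta$ | ✓ | ✓ | $\log^{3/2}n\,\log(nN)\log(nk)/(\zeta\varepsilon)$ |
| This work (Thm. 2b) | pure | $1$ | ✓ | ✓ | $(n\log N\log(k+n)/\varepsilon)^{1/2}$ |

Several of our ingredients are known. Both mechanisms use the multiplicative updates of [13]. The first is an exponential mechanism [17] whose score is a bounded log-likelihood, as in private posterior sampling [6, 19]. Its analysis is related to the change-of-measure arguments of Bayesian semiparametrics [4]. The second charges each domain element only for the updates that involve it, an idea developed for approximate privacy in [14, 5], and it uses levels of geometrically decreasing mass as in [10]. Obtaining pure privacy by comparing the likelihood of a multiplicative weights transcript across nearby datasets appears in [9]. A different conversion from approximate to pure privacy, which perturbs the output, is given in [16].

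Two arguments are new here. In the offline setting we sample an entire *sequence* of updates in one step and score only its endpoint, so the privacy cost does not depend on the length of the sequence. If the endpoint answers some query badly, then appending one more update gives a much more likely sequence. Since appending is injective, bad endpoints are rare.

In the online setting we add to each histogram entry a noise variable supported on a coarse lattice. With high probability *all* of these variables are zero, so they do not harm accuracy. Their presence nevertheless limits how much the probability of any transcript can change when an entry moves by a full lattice step. A curvature bound on the log-likelihood then transfers this limit to a change of one record.

## 2 PRELIMINARIES

### 2.1 Private Query Release

Let $\mathcal X$ be a domain of size $N\ge3$. A dataset is a histogram $h\in\mathbb Z_{\ge0}^{\mathcal X}$ with $\|h\|_1$ records. A query is a function $q:\mathcal X\to[0,1]$. For any $u\in\mathbb R^{\mathcal X}$ we write $q(u)=\sum_x q(x)u_x$.

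A mechanism $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if

$$\Pr[\mathcal M(h)\in E]\le e^\varepsilon\Pr[\mathcal M(h')\in E]$$

for all events $E$ and all datasets with $\|h-h'\|_1=1$. Such a mechanism is $2\varepsilon$-DP with respect to replacing a record, which is the convention of [10].

An answer $a$ to a query $q$ is *$(\zeta,\alpha)$-accurate* if

$$|a-q(h)|\le\zeta q(h)+\alpha .$$

In the *offline* setting, a family $\mathcal Q$ of $k$ queries is given in advance. As in [10], we release a synthetic histogram $\hat h\in\mathbb R_{\ge0}^{\mathcal X}$ and answer $q$ by $q(\hat h)$.

In the *online* setting, an analyst chooses each of $k$ queries after seeing the earlier answers. Privacy must hold for the whole interaction and for every analyst.

Throughout, $\varepsilon\in(0,1]$, and the failure probability is $\beta\in(0,1/2]$.

### 2.2 Notation And Noise Distributions

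All constants hidden in $O(\cdot)$ are absolute. Running times count exact arithmetic operations and draws from the following distributions.

- $\mathrm{Lap}(b)$ has density proportional to $e^{-|z|/b}$. If $\xi\sim\mathrm{Lap}(b)$, then $\Pr[|\xi|>tb]=e^{-t}$. Also $\mathbb E e^{t\xi}=(1-t^2b^2)^{-1}\le e^{2t^2b^2}$ whenever $|t|b\le1/\sqrt2$.
- A standard logistic variable $Z$ satisfies $\Pr[Z>-z]=\sigma(z):=e^z/(1+e^z)$ and $\Pr[|Z|>t]\le2e^{-t}$.
- $\mathrm{Lat}(b,\lambda)$ gives the point $jb$, for $j\in\mathbb Z$, probability proportional to $e^{-\lambda|j|}$. It is nonzero with probability at most $2e^{-\lambda}$.

### 2.3 Multiplicative Updates

For $x\in\mathcal X$ and $y>0$, define the Poisson log-likelihood

$$\phi_x(y)=h_x\ln y-y .$$

It increases for $y\le h_x$ and decreases for $y\ge h_x$. Both analyses use the following standard estimate. Its second-order term scales with the value of the query rather than with $n$.

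**Lemma 1.** *Let $p$ be a query supported on $\mathcal Y\subseteq\mathcal X$, let $g$ be positive on $\mathcal Y$, and let $|\gamma|\le1$. Then*

$$\sum_{x\in\mathcal Y}\Big(\phi_x\big(g_xe^{\gamma p(x)}\big)-\phi_x(g_x)\Big)\ge\gamma\big(p(h)-p(g)\big)-\gamma^2p(g).$$

*Proof.* The left side equals $\gamma p(h)-\sum_{x\in\mathcal Y}g_x(e^{\gamma p(x)}-1)$. Apply $e^z\le1+z+z^2$ for $|z|\le1$, together with $p(x)^2\le p(x)$. ∎

## 3 OFFLINE SETTING

This section gives the optimal error bound for a fixed query family. Algorithm 1 first releases the large entries of $h$ directly, which serves to remove all dependence on $n$. The main step is the sampling of a word $\omega$.

> **Algorithm 1: Sampling a sequence of updates**
>
> **Data:** $h$, $\mathcal Q$, $\varepsilon$, $\beta$. Set $\tau=\frac3\varepsilon\ln\frac{8N}\beta$, $U=3\tau$ and $\kappa=\frac{\varepsilon}{3\ln N}$.
>
> 1. Draw independent $\xi_x,\xi'_x\sim\mathrm{Lap}(3/\varepsilon)$ for all $x$. Let $\mathcal H=\{x:h_x+\xi_x>2\tau\}$ and $\mathcal L=\mathcal X\setminus\mathcal H$.
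> 2. Let $\mathcal A=\mathcal Q\times\{\pm2^{-j}:0\le j\le\lceil\log_2N\rceil\}$ be the set of *moves*, and let $A=|\mathcal A|$.
> 3. For each finite word $\omega$ over $\mathcal A$, define $g^\omega\in[U/N,U]^{\mathcal L}$. The empty word gives the constant vector $U/N$. Appending the move $a=(q,\gamma)$ gives
> $$g^{\omega a}_x=\min\big\{U,\ \max\{U/N,\ g^\omega_xe^{\gamma q(x)}\}\big\}.$$
> 4. With $S(g)=\sum_{x\in\mathcal L}\phi_x(g_x)$, sample a word with probability proportional to
> $$w(\omega)=(2A)^{-|\omega|}\exp\big(\kappa S(g^\omega)\big).$$
> 5. Output $\hat h_x=g^\omega_x$ for $x\in\mathcal L$, and $\hat h_x=\max\{0,h_x+\xi'_x\}$ for $x\in\mathcal H$.

The distribution in Step 4 is well defined, because $S$ is bounded on $[U/N,U]^{\mathcal L}$ and $\sum_\omega(2A)^{-|\omega|}=2$.

**Theorem 1.** *Let $\Lambda=\varepsilon^{-1}\ln N\,\ln(2k/\beta)$. For every family $\mathcal Q$ of $k$ queries there is an $\varepsilon$-DP mechanism such that, for every dataset $h$, with probability at least $1-\beta$ its output $\hat h$ satisfies*

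$$|q(\hat h)-q(h)|\le O\Big(\sqrt{\Lambda\,q(h)}+\Lambda\Big)\qquad\text{for all }q\in\mathcal Q .$$

*In particular, all answers are $(\zeta,O(\Lambda/\zeta))$-accurate, simultaneously for all $\zeta\in(0,1]$. When $k\ge\ln N$, the mechanism is Algorithm 1.*

The bound is optimal by the classical packing argument (see [11], and [10] for relative error). We prove the following version in the appendix so that its parameter range is explicit.

**Proposition 1.** *There are constants $c,C>0$ for which the following holds. Let $\zeta\le1/32$, $N\ge C(\ln k/\zeta^2)^2$ and $k\ge C(\ln N/\zeta^2)^3$. There is a family of at most $k$ queries such that any $\varepsilon$-DP mechanism whose answers are all $(\zeta,\alpha)$-accurate with probability at least $1/2$, on every dataset, has*

$$\alpha\ge c\,\frac{\ln N\ln k}{\zeta\varepsilon}.$$

### 3.1 Proof of Theorem 1

We begin with privacy.

**Lemma 2.** *Algorithm 1 is $\varepsilon$-DP.*

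*Proof.* Each of $h+\xi$ and $h+\xi'$ is an $(\varepsilon/3)$-DP Laplace mechanism [7]. Fix $\mathcal H$. The vectors $g^\omega$ then do not depend on $h$.

Adding a record at $x\in\mathcal H$ leaves every weight unchanged. Adding a record at $x\in\mathcal L$ multiplies $w(\omega)$ by $(g^\omega_x)^\kappa\in[(U/N)^\kappa,U^\kappa]$, and hence multiplies the total weight by a number in the same interval. The probability of each word therefore changes by a factor of at most $N^\kappa=e^{\varepsilon/3}$ in either direction. The lemma follows by composition. ∎

The next lemma is the core of the argument. It shows that no single move can substantially improve the sampled word.

**Lemma 3.** *Let $\Delta=\kappa^{-1}\ln(4A/\beta)$. For any fixed $\mathcal H$, with probability at least $1-\beta/2$ the sampled word satisfies*

$$S(g^{\omega a})\le S(g^\omega)+\Delta\qquad\text{for all }a\in\mathcal A. \tag{1}$$

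*Proof.* Let $\mathcal B$ be the set of words that violate (1). For each $\omega\in\mathcal B$ fix a violating move $a(\omega)$. Then

$$w\big(\omega\,a(\omega)\big)\ge\frac{e^{\kappa\Delta}}{2A}\,w(\omega)=\frac2\beta\,w(\omega).$$

The map $\omega\mapsto\omega\,a(\omega)$ is injective, since deleting the last letter recovers $\omega$. Summing over $\mathcal B$ gives

$$\frac2\beta\sum_{\omega\in\mathcal B}w(\omega)\le\sum_\omega w(\omega). \qquad ∎$$

We now show that (1) implies accuracy on the light elements.

**Lemma 4.** *Suppose that $h_x\le U$ for all $x\in\mathcal L$ and that $\omega$ satisfies (1). Let $D=\Delta+U$. For every $q\in\mathcal Q$, the restriction $p=q\mathbf 1_{\mathcal L}$ satisfies*

$$|p(g^\omega)-p(h)|\le3\sqrt{D\,p(h)}+9D .$$

*Proof.* Write $g=g^\omega$ and $E=|p(g)-p(h)|$, and consider a move $a=(q,\gamma)$.

We first bound the effect of clipping in Step 3. Lowering a coordinate to $U\ge h_x$ cannot decrease $\phi_x$. Raising a coordinate to $U/N$ does not decrease the term $h_x\ln y$, and it decreases the term $-y$ by at most $U/N$. Clipping thus costs at most $U$ in total. By Lemma 1 and (1),

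$$\gamma\big(p(h)-p(g)\big)-\gamma^2p(g)-U\le\Delta .$$

Both signs of $\gamma$ are available. Hence for every $\gamma=2^{-j}$ with $0\le j\le\lceil\log_2N\rceil$,

$$E\le\gamma\,p(g)+D/\gamma. \tag{2}$$

*Case 1: $p(g)\le D$.* Taking $\gamma=1$ in (2) gives $E\le2D$.

*Case 2: $p(g)>D$.* Since $p(g)\le NU\le ND$, the number $\gamma^*=\sqrt{D/p(g)}$ lies in $[N^{-1/2},1)$. Some available $\gamma$ lies in $[\gamma^*,2\gamma^*]$, so (2) gives $E\le3\sqrt{D\,p(g)}$. Using $p(g)\le p(h)+E$, we get $E^2\le9D\,p(h)+9DE$, which implies the claim. ∎

It remains to account for the heavy elements and combine the bounds.

*Proof of Theorem 1.* Suppose first that $k<\ln N$. Add independent $\mathrm{Lap}(k/\varepsilon)$ noise to each answer, and output a nonnegative histogram whose answers are closest to the noisy ones in $\ell_\infty$. This is $\varepsilon$-DP. With probability at least $1-\beta$, its error is at most $2(k/\varepsilon)\ln(k/\beta)\le2\Lambda$.

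Now let $k\ge\ln N$ and run Algorithm 1, which is private by Lemma 2. Here $A=O(k^2)$, so $D=O(\Lambda)$.

With probability at least $1-\beta/4$, all $|\xi_x|$ and $|\xi'_x|$ are at most $\tau$. On this event $h_x\le U$ for $x\in\mathcal L$, while $h_x>\tau$ and $\hat h_x=h_x+\xi'_x$ for $x\in\mathcal H$. By Lemmas 3 and 4, outside a further event of probability $\beta/2$, the error of every query on $\mathcal L$ is $O(\sqrt{\Lambda q(h)}+\Lambda)$.

For the error on $\mathcal H$, put $b=3/\varepsilon$, $u=\ln(8k/\beta)$, and

$$Y=\sum_{x\in\mathcal H}q(x)\xi'_x,\qquad V=\sum_{x\in\mathcal H}q(x)^2 .$$

Condition on $\mathcal H$, which is independent of $\xi'$. For $0<t\le1/(\sqrt2b)$, Chernoff's bound gives $\Pr[|Y|>2tb^2V+u/t]\le2e^{-u}$. Choose $t=b^{-1}\min\{1/\sqrt2,\sqrt{u/(2V)}\}$ and take a union bound over $\mathcal Q$. With probability at least $1-\beta/4$, every query satisfies

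$$|Y|\le b\sqrt{8uV}+\sqrt2\,bu .$$

Since $h_x>\tau\ge b$ on $\mathcal H$, we have $V\le q(h)/b$. As $bu=O(\Lambda)$, it follows that $|Y|=O(\sqrt{\Lambda q(h)}+\Lambda)$.

Adding the errors on $\mathcal L$ and $\mathcal H$ proves the first claim. The second follows from the AM–GM inequality. ∎

## 4 ONLINE SETTING

Algorithm 1 needs all queries in advance, and we do not know how to sample its word efficiently. Algorithm 2 removes both limitations. It keeps a weight $g_x$, a counter $c_x$ and a level $\ell_x$ for each domain element. An element that has taken part in many updates moves to the next level.

In this section $n\ge1$ is a public upper bound on the number of records. It is needed for accuracy only.

> **Algorithm 2: Multiplicative weights with lattice noise**
>
> **Data:** $h$, $\varepsilon$, $\beta$, and parameters $\lambda,\gamma,g_0,I,J,R$. Set
> $$\varepsilon_0=\frac\varepsilon8,\quad W=I(J+1),\quad b=\frac\lambda{\varepsilon_0},\quad \eta=\frac{\varepsilon_0}{\sqrt{\lambda W}},\quad\theta=\frac{\ln(4R/\beta)}\eta .$$
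>
> **Initialization.** For $s\in\{+1,-1\}$ let $u^s=sh+v^s$, where the $2N$ entries of $v^{+1},v^{-1}$ are independent $\mathrm{Lat}(b,\lambda)$ variables. Set $g_x=g_0$, $c_x=0$ and $\ell_x=1$ for all $x$.
>
> **Test$(p,s)$.** Draw a fresh standard logistic $Z$. The test *fires* if
> $$p(u^s)+Z/\eta>(s+4\gamma)\,p(g)+2\theta .$$
>
> **On query $q$.** For $i=1,\dots,I$ in turn, repeat the following *pass* until a pass has no firing test.
>
> 1. Let $p(x)=q(x)\mathbf 1\{\ell_x=i\}$. Run Test$(p,+1)$. If it does not fire, run Test$(p,-1)$.
> 2. If Test$(p,s)$ fired, perform an *update*: set $g_x\leftarrow g_xe^{s\gamma p(x)}$ and $c_x\leftarrow c_x+p(x)$ for all $x$.
> 3. For every $x$ with $c_x\ge J$, set $\ell_x\leftarrow i+1$ and $c_x\leftarrow0$. Reset $g_x$ to $g_0$ if $i<I$, and to $0$ if $i=I$.
>
> After level $I$, answer $q(g)$.
>
> **Halting rule.** If an $(R+1)$-th test is ever requested, halt and answer $0$ from then on.

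**Theorem 2.** *There are $\varepsilon$-DP online mechanisms that use $O(N(k\log(2n)+n))$ operations in total and have the following guarantees. Each holds with probability at least $1-\beta$, for every dataset of at most $n$ records and every analyst.*

*(a) Given $\zeta\in(0,1]$, all $k$ answers are $(\zeta,\alpha)$-accurate with*

$$\alpha=O\left(\frac{\log^{3/2}(2n)\,\log(nN/\beta)\,\log(nk/\beta)}{\zeta\varepsilon}\right).$$

*(b) All $k$ answers have additive error at most*

$$80\sqrt{\frac{n\,\ln(8N/\beta)\,\ln(8(k+n)/\beta)}{\varepsilon}} .$$

Part (a) also yields synthetic data efficiently. Ask all queries of a family $\mathcal Q$ to obtain answers $a_q$. Then use linear programming to find $\hat h\ge0$ with $|a_q-q(\hat h)|\le\zeta q(\hat h)+\alpha$ for all $q$. When the answers are accurate, $h$ is feasible, and for $\zeta\le1/2$ every feasible point gives $(4\zeta,4\alpha)$-accurate answers.

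### 4.1 Proof of Theorem 2

The following lemma is the source of pure privacy. It concerns the probability of one fixed sequence of test outcomes. Tests that do not fire are free, and each coordinate is charged only for the firing tests that involve it. The noise scale $1/\eta$ grows like the square root of the budget $W$, as it would under advanced composition [8], but the conclusion has no exceptional event.

**Lemma 5.** *Let $\lambda,\varepsilon_0>0$, $W\ge4\lambda$, $b=\lambda/\varepsilon_0$ and $\eta=\varepsilon_0/\sqrt{\lambda W}$. For $j=1,\dots,m$, fix $p_j\in[0,1]^d$, $t_j\in\mathbb R$ and $y_j\in\{0,1\}$ such that $\sum_jy_jp_j(i)\le W$ for every coordinate $i$. Define*

$$z_j(u)=\eta(p_j^\top u-t_j),\qquad P(u)=\prod_{j=1}^m\frac{e^{y_jz_j(u)}}{1+e^{z_j(u)}},\qquad M(w)=\mathbb E\,P(w+v),$$

*where $v$ has independent $\mathrm{Lat}(b,\lambda)$ entries. Then for all $w,w'\in\mathbb R^d$,*

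$$|\ln M(w)-\ln M(w')|\le4\varepsilon_0\|w-w'\|_1 .$$

*Proof.* Fix a coordinate $i$. It suffices to show that $|\partial_i\ln M|\le4\varepsilon_0$ everywhere. We have $\partial_i\ln P(u)=a-G(u)$, where

$$a=\eta\sum_jy_jp_j(i)\in[0,\eta W],\qquad G(u)=\eta\sum_jp_j(i)\,\sigma(z_j(u))\ge0 .$$

Since $0\le\sigma'\le\sigma$ and $0\le p_j(i)\le1$, we have $0\le\partial_iG\le\eta G$. Therefore, for $t\in[0,b]$,

$$G(u+te_i)\le e^{\eta b}G(u),\qquad G(u-te_i)\ge e^{-\eta b}G(u).$$

Integrating $\partial_i\ln P$ over one lattice step in each direction gives

$$\ln\frac{P(u+be_i)}{P(u)}\ge b\big(a-e^{\eta b}G(u)\big),\qquad\ln\frac{P(u-be_i)}{P(u)}\ge b\big(e^{-\eta b}G(u)-a\big). \tag{3}$$

Let $\nu$ be the law of $v$. Fix $w$, and define

$$\pi(v)=\frac{\nu(v)P(w+v)}{M(w)},\qquad \bar G=\mathbb E_\pi\,G(w+v).$$

Here $\pi$ is a probability distribution. The functions $P$, $G$ and $\partial_iP$ are bounded, so we may differentiate $M$ term by term. This gives

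$$\partial_i\ln M(w)=a-\bar G. \tag{4}$$

Shifting $v$ by $\pm be_i$ changes $\nu(v)$ by a factor of at most $e^\lambda$. Thus

$$\mathbb E_\pi\frac{P(w+v\pm be_i)}{P(w+v)}=\frac{M(w\pm be_i)}{M(w)}\le e^\lambda=e^{\varepsilon_0b}.$$

By Jensen's inequality, each logarithm in (3), evaluated at $u=w+v$, has $\pi$-expectation at most $\varepsilon_0b$. Hence $a-e^{\eta b}\bar G\le\varepsilon_0$ and $e^{-\eta b}\bar G-a\le\varepsilon_0$, that is,

$$e^{-\eta b}(a-\varepsilon_0)\le\bar G\le e^{\eta b}(a+\varepsilon_0).$$

Finally, $\eta b=\sqrt{\lambda/W}\le1/2$, so $e^{\eta b}\le1+2\eta b\le2$. We conclude that

$$|a-\bar G|\le2\varepsilon_0+2\eta b\,a\le2\varepsilon_0+2\eta^2bW=4\varepsilon_0 .$$

Together with (4), this proves the lemma. ∎

**Lemma 6.** *If $W\ge4\lambda$, then Algorithm 2 is $\varepsilon$-DP.*

*Proof.* By averaging over the analyst's randomness, we may assume that the analyst is deterministic. The outcomes of the tests then determine all queries, weights, counters, levels and answers. They also determine the next test and the time of halting.

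Fix a complete sequence of outcomes $y_1,\dots,y_m$, where $m\le R$ and $y_j=1$ means that test $j$ fires. Write $u=(u^{+1},u^{-1})\in\mathbb R^{2N}$. Given $u$ and the earlier outcomes, test $j$ fires with probability $\sigma(\eta(p_j^\top u-t_j))$. The vector $p_j\in[0,1]^{2N}$ and the threshold $t_j$ depend only on the earlier outcomes.

On every run, an element accumulates firing weight less than $J+1$ at each of the $I$ levels, and none afterwards. The budget condition of Lemma 5 therefore holds. The probability of the fixed sequence on dataset $h$ is $M((h,-h))$. Adding or removing a record moves $(h,-h)$ by $2$ in $\ell_1$, so this probability changes by a factor of at most $e^{8\varepsilon_0}=e^\varepsilon$. ∎

We turn to accuracy. Draw the $R$ logistic variables in advance. Let $\mathcal E$ be the event that $v^{+1}=v^{-1}=0$ and that $|Z|/\eta\le\theta$ for each of these variables. If $\lambda\ge\ln(8N/\beta)$, then

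$$\Pr[\mathcal E]\ge1-4Ne^{-\lambda}-2Re^{-\eta\theta}\ge1-\beta .$$

The next lemma bounds the number of updates, the number of records that move up a level, and the error of each answer.

**Lemma 7.** *Suppose that $\mathcal E$ holds, $\|h\|_1\le n$, $0<\gamma\le1/8$ and $0<g_0\le n$.*

*(i) At the end of any pass, let $m_i$ be the number of updates made so far at level $i$, and let $n_i=\sum_{x:\ell_x\ge i}h_x$. Then for $1\le i\le I$,*

$$\gamma^2J\,n_{i+1}+\frac{\gamma\theta}4\,m_i\le n_i\ln\frac n{g_0}+Ng_0. \tag{5}$$

*(ii) If a query $q$ is answered before halting, and $n_{I+1}=0$ at that time, then*

$$|q(g)-q(h)|\le8\gamma\,q(h)+6I\theta .$$

*Proof.* (i) Consider an update at level $i$ caused by Test$(p,s)$. On $\mathcal E$, firing implies

$$E:=s\big(p(h)-p(g)\big)\ge4\gamma\,p(g)+\theta .$$

By Lemma 1, the update increases the sum of $\phi_x(g_x)$ over the elements of level $i$ by at least $\gamma E-\gamma^2p(g)$. This increase is measured before the resets of Step 3. Using $p(h)\le p(g)+E$ and then $\gamma p(g)\le E/4$, we get

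$$\gamma E-\gamma^2p(g)\ge\gamma^2p(h)+\gamma E-2\gamma^2p(g)-\gamma^2E\ge\gamma^2p(h)+\frac{\gamma\theta}4 .$$

Sum this over all updates at level $i$. Every element that has left level $i$ accumulated weight at least $J$ there, so the terms $p(h)$ add up to at least $Jn_{i+1}$. The total increase is therefore at least the left side of (5).

On the other hand, the increases of a single element $x$ during its stay at level $i$ telescope. For some $y>0$, their sum is

$$h_x\ln(y/g_0)-y+g_0\le h_x\ln(n/g_0)+g_0 .$$

The inequality is immediate if $h_x=0$. Otherwise it follows by maximizing at $y=h_x\le n$. Summing over the elements that have reached level $i$ bounds the total increase by the right side of (5).

(ii) Let $p_i$ be the restricted query in the last pass at level $i$. Neither test fired in that pass, so

$$|p_i(h)-p_i(g)|\le4\gamma\,p_i(g)+3\theta .$$

Passes at higher levels change neither the membership nor the weights of level $i$. Hence these inequalities all hold when the answer is given. Elements at level $I+1$ have $g_x=0$, and they have $h_x=0$ by assumption. Summing over $i$ gives

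$$|q(g)-q(h)|\le4\gamma\,q(g)+3I\theta .$$

Substitute $q(g)\le q(h)+|q(g)-q(h)|$ and use $4\gamma\le1/2$ to obtain the claim. ∎

*Proof of Theorem 2.* Each pass uses at most two tests, and it either performs an update or finishes one of the $kI$ query–level pairs. Consequently, if $R=2(kI+m)$ and the number of updates never exceeds $m$, then the algorithm does not halt. Each pass costs $O(N)$ operations, so the total cost is $O(NR)$.

**(a)** Choose

$$\lambda=\ln\frac{8nN}\beta,\quad\gamma=\frac\zeta8,\quad g_0=\frac1N,\quad I=\lfloor\log_2n\rfloor+1,\quad J=\frac{2\lambda}{\gamma^2},\quad R=2(kI+2n).$$

Then $W\ge4\lambda$, and privacy follows from Lemma 6. Assume that $\mathcal E$ holds.

The right side of (5) is $n_i\ln(nN)+1\le\lambda\max\{n_i,1\}$. Hence $n_{i+1}\le\max\{n_i,1\}/2$. Since these numbers are integers, $n_{i+1}\le n_i/2$. In particular, $n_{I+1}=0$ at all times.

Next, $\gamma\theta\ge\gamma/\eta\ge8\gamma\sqrt{\lambda J}\ge8\lambda$, so (5) gives $m_i\le\max\{n_i,1\}/2$. The total number of updates is thus at most $(2n+I)/2\le2n$, and the algorithm does not halt.

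By Lemma 7(ii), every answer is $(\zeta,6I\theta)$-accurate, where

$$6I\theta=\frac{48I\sqrt{\lambda I(J+1)}\,\ln(4R/\beta)}{\varepsilon}=O\left(\frac{I^{3/2}\lambda\ln(nk/\beta)}{\zeta\varepsilon}\right).$$

**(b)** Choose $I=1$, $R=2(k+n)$, $g_0=n/N$, and

$$\lambda=\ln\frac{8N}\beta,\qquad\rho=\ln\frac{4R}\beta,\qquad\gamma=\sqrt{\frac{\lambda\rho}{\varepsilon n}},\qquad J=\frac\lambda{\gamma^2}=\frac{\varepsilon n}\rho .$$

The claimed error is $80\gamma n$. If $\gamma>1/8$, always answering $0$ achieves it. Otherwise $W\ge64\lambda$, and privacy follows from Lemma 6.

Since $\rho\sqrt{\lambda J}/\varepsilon=\gamma n$ and $J\ge1$, we have $8\gamma n\le\theta\le12\gamma n$. On $\mathcal E$, the right side of (5) is at most $n\ln N+n\le\lambda n$. Therefore

$$m_1\le\frac{4\lambda n}{\gamma\theta}\le\frac J2\le n .$$

No counter reaches $J$, so $n_2=0$, and the algorithm does not halt. By Lemma 7(ii), every error is at most $8\gamma n+6\theta\le80\gamma n$. ∎

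## 5 DISCUSSION

We have shown that under pure differential privacy, a $(1\pm\zeta)$ multiplicative error reduces the additive error of query release to $O(\log N\log k/(\zeta\varepsilon))$, and that this is tight in the range of Proposition 1. This closes the gap left in [10]. Up to logarithmic factors, the same bound holds for an efficient mechanism that answers adaptively chosen queries.

Two questions remain. The constant-factor optimal bound of Theorem 1 comes from a mechanism that we cannot implement efficiently, and it would be interesting to remove the additional $\log n$ factors from Theorem 2(a). Also, Lemma 5 does not depend on multiplicative weights. It may give pure-privacy versions of other algorithms whose analyses rely on advanced composition or on charging individuals separately.

## References

[1] A. Aamand, J. Y. Chen, S. Silwal. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360, 2026.

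[2] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *JACM*, 2013.

[3] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[4] I. Castillo, J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Annals of Statistics*, 2015.

[5] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. *NeurIPS*, 2023.

[6] C. Dimitrakakis, B. Nelson, A. Mitrokotsa, B. Rubinstein. Robust and private Bayesian inference. *ALT*, 2014.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[8] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[9] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. Preprint, 2026. (Described from memory; no proof here depends on it.)

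[10] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: Privately answering statistical queries with relative error. *COLT*, 2025. arXiv:2502.14809.

[11] M. Hardt. *A Study of Privacy and Fairness in Sensitive Data Analysis*. PhD thesis, Princeton University, 2011.

[12] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. *NeurIPS*, 2012.

[13] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[14] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.

[15] B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.

[16] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

[17] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

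[18] A. Nikolov, J. Ullman. Open problem: Optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.

[19] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

## A MISSING PROOFS

### A.1 Proof of Proposition 1

We construct many small datasets that the queries tell apart, and then apply group privacy. Set

$$L=\lfloor\tfrac12\log_2k\rfloor,\quad r=\Big\lfloor\frac1{32\zeta}\Big\rfloor^2,\quad d=Lr,\quad B=\lfloor\sqrt N\rfloor,\quad\mu=\Big\lfloor\frac{\ln B}{16\varepsilon}\Big\rfloor .$$

For $C$ large enough, the hypotheses give $L\ge1$, $d\le\sqrt N$, $\ln B\ge16$ and $2^L\lceil64d\ln B\rceil\le k$. In particular $\mu\ge1$, and we may identify $[L]\times[r]\times[B]$ with a subset of $\mathcal X$. All queries will be zero outside this subset.

*The datasets.* A Hamming ball of radius $d/2$ in $[B]^{L\times r}$ contains at most $2^dB^{d/2}$ words. Greedy selection therefore gives a code $\mathcal C$ with pairwise distances at least $d/2$ and

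$$|\mathcal C|\ge(B/4)^{d/2}\ge B^{d/4}.$$

For $w\in\mathcal C$, let $h^w$ contain $\mu$ copies of $(l,i,w_{li})$ for each pair $(l,i)$. Each of these datasets has $n=\mu d$ records.

*The queries.* Let $\chi$ assign independent uniform signs to the domain elements. For distinct $w,w'\in\mathcal C$, put

$$Y_l=\sum_{i=1}^r\big(\chi(l,i,w_{li})-\chi(l,i,w'_{li})\big),\qquad Y=\sum_{l=1}^L|Y_l| .$$

If $w$ and $w'$ differ in $d_l\le r$ positions of row $l$, then $Y_l$ is a sum of $2d_l$ independent signs. Khintchine's inequality, with its optimal constant $1/\sqrt2$, gives $\mathbb E|Y_l|\ge\sqrt{d_l}\ge d_l/\sqrt r$. Hence $\mathbb EY\ge L\sqrt r/2$. By Cauchy–Schwarz, $\mathbb EY^2\le2L^2r$. The Paley–Zygmund inequality now gives

$$\Pr[Y\ge L\sqrt r/4]\ge1/32 .$$

Draw $\lceil64d\ln B\rceil$ independent copies of $\chi$. A given pair has $Y<L\sqrt r/4$ for all copies with probability at most $B^{-2d}$. There are fewer than $B^{2d}$ pairs, so we can fix the copies such that every pair has $Y\ge L\sqrt r/4$ for at least one of them.

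For each copy $\chi$ and each $s\in\{\pm1\}^L$, include the query

$$q(l,i,j)=\frac{1+s_l\,\chi(l,i,j)}2 .$$

This gives at most $k$ queries. Choosing $s_l$ to be the sign of $Y_l$ shows that any two of the datasets differ by at least $\mu L\sqrt r/8$ on some query.

*The packing argument.* Suppose that $\alpha<\mu L\sqrt r/32$. Since $\zeta n\le\mu L\sqrt r/32$, every $(\zeta,\alpha)$-accurate answer has error less than $\mu L\sqrt r/16$. The sets $E_w$ of answer vectors that are accurate for $h^w$ are therefore disjoint.

Fix $w_0\in\mathcal C$. Each $h^w$ is within $\ell_1$-distance $2n$ of $h^{w_0}$, and $2\varepsilon n\le(d/8)\ln B$. By group privacy,

$$1\ge\sum_{w\in\mathcal C}\Pr[\mathcal M(h^{w_0})\in E_w]\ge\tfrac12|\mathcal C|\,e^{-2\varepsilon n}\ge\tfrac12B^{d/8}>1,$$

which is a contradiction. Hence

$$\alpha\ge\frac{\mu L\sqrt r}{32}=\Omega\Big(\frac{\ln N\ln k}{\zeta\varepsilon}\Big). \qquad ∎$$
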